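# Two dichotomies for evidence in lifted Gaussian Bayesian networks of unbounded arity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lifting, Gaussian Bayesian networks, Evidence, Computational complexity

## Abstract

Lifted inference in parameterized Gaussian Bayesian networks, as developed by Hartwig, Möller and Braun, requires all evidence to use the same constants for each logical variable. This article studies how far that requirement can be relaxed when computing a posterior variance. The model, including its arity and domains, is part of the input. Evidence covers products of sets of constants taken from a fixed finite family.

If these sets are pairwise disjoint, computing the variance to a given number of bits is equivalent to #P, and well-conditioned models admit randomized polynomial-time approximation. If any two of them intersect, approximation within a factor of two is PSPACE-complete, and it is BQP-complete for well-conditioned models. When each product uses a single set for all its logical variables, the boundary between #P and PSPACE lies instead between laminar and non-laminar families. In particular, the union of two liftable evidence sets is already PSPACE-hard. For exact variances of liftable queries, we reduce the dependence on the arity $S$ from $2^{3S}$ to $2^S$, up to polynomial factors, and show that the length of the answer makes this optimal.

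## 1. Introduction

Parameterized probabilistic models describe many random variables (randvars) through a few templates indexed by logical variables (logvars). Lifted inference calculates with the templates and avoids building the ground model [2]. Hartwig, Möller and Braun [1] develop this approach for Gaussian Bayesian networks (GBNs). They compute conditional covariances with a number of arithmetic operations that does not depend on the domain sizes.

Their result has two limits. First, the query must be *liftable*: all observed and queried templates must use the same constants for each logvar [1, Definition 14]. Broadening this class is the first open issue that they name. Second, their bound contains factors $2^{2S}$ and $2^{3S}$, where the *arity* $S$ is the largest number of logvars in a template [1, Theorem 1].

We examine both limits for the posterior variance of one randvar. Evidence is given by *boxes*, which restrict each logvar of a template to a set of constants called a *side*. A *cube* is a box whose sides are all equal. The model is part of the input. Our lower bounds need unbounded arity, since for bounded arity and listed domains even grounding takes polynomial time. The contributions are as follows.

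1. We extend lifted conditioning to *layered* evidence, which covers disjoint sides and nested cubes. The arithmetic cost is $2^S$ times a polynomial. For exact answers to liftable queries, the factor $2^S$ is optimal in bit complexity (Theorem 1).
2. For boxes with sides in a fixed finite family, the problem has the complexity of the liftable case if the sides are pairwise disjoint. Otherwise it is as hard as for arbitrary boxes (Theorem 2).
3. For cubes, the corresponding condition is that the family is *laminar*, meaning that any two of its sets are disjoint or nested (Theorem 3).

Table 1 summarizes the two dichotomies. The hardness results in its last two columns take the union of two sides as the domain.

**Table 1.** Complexity of one posterior variance for a fixed family of sides.

| Task | Disjoint boxes, laminar cubes | Other box families | Other cube families |
|---|---|---|---|
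| Evaluation to $b$ bits | #P-hard, in $\mathrm{FP}^{\#\mathrm P}$ | PSPACE-complete | PSPACE-complete |
| Approximation | NP-hard, in $\mathrm{FP}^{\mathrm{PH}}$ | PSPACE-complete | PSPACE-complete |
| Well-conditioned approximation | randomized polynomial time | BQP-complete | in BQP, hardness open |

Section 2 fixes notation, Section 3 discusses earlier work, and Section 4 gives an example. Section 5 develops the algorithm. Section 6 shows how overlapping evidence encodes linear equations. Section 7 derives the complexity results, and Section 8 lists open questions.

## 2. Fundamental concepts and notation

### 2.1. Parameterized Gaussian Bayesian networks

We use the model of [1]. Means do not affect variances, so we set them to zero.

**Definition 1** *(Parameterized GBN).* A model has parameterized randvars (PRVs) $Y_1,\dots,Y_M$. Each $Y_s$ has a set $\mathbf L_s$ of at most $S$ logvars and a rational variance $\lambda_s>0$. Each logvar $L$ has a finite domain $D(L)$, and $\tau(A)=\prod_{L\in A}|D(L)|$ for a set $A$ of logvars. With rational edge weights $\zeta_{us}$, the ground randvars satisfy

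$$Y_s(a)=\sum_{u<s}\zeta_{us}\sum_{b\sim a}Y_u(b)+\varepsilon_s(a).\tag{1}$$

Here $a$ and $b$ assign constants to $\mathbf L_s$ and $\mathbf L_u$, and $b\sim a$ means that they agree on the shared logvars. The noise terms $\varepsilon_s(a)\sim\mathcal N(0,\lambda_s)$ are independent.

Write (1) as $Y=TY+\varepsilon$, and let $\Lambda$ be the covariance of $\varepsilon$. Then $T^M=0$, and the ground covariance is

$$\Sigma=(I-T)^{-1}\Lambda(I-T)^{-\top}.\tag{2}$$

### 2.2. Evidence

**Definition 2** *(Box, instance).* A *box* $\beta$ consists of a PRV with logvars $\mathbf L_\beta$ and a nonempty side $F^\beta_L\subseteq D(L)$ for each $L\in\mathbf L_\beta$. It stands for the groundings $\beta(a)$ of that PRV with $a\in\prod_LF_L^\beta$. An *instance* consists of a model with listed domains, pairwise disjoint evidence boxes, and a ground randvar $q$ outside them. We write $\ell$ for its length and

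$$v=\operatorname{Var}(q\mid\text{evidence}).$$

The variance does not depend on the observed values, so they are not part of the instance. By (2), the eigenvalues of $\Sigma$ lie between $2^{-\mathrm{poly}(\ell)}$ and $2^{\mathrm{poly}(\ell)}$.

In these terms, a query is liftable in the sense of [1] if its evidence and query randvars form boxes of distinct PRVs, and each logvar has the same side in all of them.

**Definition 3** *(Box and cube problems).* Let $\mathcal F$ be a fixed nonempty finite family of nonempty finite sets. The class $\mathrm{Box}(\mathcal F)$ contains the instances in which every side of every evidence box belongs to $\mathcal F$. The class $\mathrm{Cube}(\mathcal F)$ also requires every evidence box to be a cube.

The evidence in $\mathrm{Cube}(\mathcal F)$ is thus a union of at most $|\mathcal F|$ liftable evidence sets.

### 2.3. Inference tasks

We consider three tasks. The integers $b$, $k$ and $\kappa$ are given in unary.

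- *Evaluation:* compute $v$ with additive error at most $2^{-b}$.
- *Approximation:* compute $v$ within a factor of $1+1/k$.
- *Well-conditioned approximation:* the same, under the promise that the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

All our hardness results for approximation hold for the factor two. We call a task PSPACE-complete if it is solvable in polynomial space and every language in PSPACE reduces to it in polynomial time. BQP-completeness is defined likewise, with bounded-error quantum polynomial time.

### 2.4. Results from complexity theory

We use the following published facts. PH denotes the polynomial hierarchy, and $\mathcal O$ is an oracle.

- **(F1)** A function in $\#\mathrm P^{\mathcal O}$ can be approximated within a factor of $1+1/k$ in deterministic time polynomial in the input length and $k$, using a $\Sigma_2^{p,\mathcal O}$ oracle [17].
- **(F2)** The class $\mathrm{GapP}^{\mathcal O}$ of differences of $\#\mathrm P^{\mathcal O}$ functions contains the integer functions in $\mathrm{FP}^{\mathcal O}$. It is closed under exponentially long sums and polynomially long products [18].
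- **(F3)** If $\mathcal O\in\mathrm{PH}$, then $\#\mathrm P^{\mathcal O}\subseteq\mathrm{FP}^{\#\mathrm P}$ [19].
- **(F4)** Products and inverses of rational matrices, and binary expansions of their entries, are computable in space polylogarithmic in the input and output lengths [20].
- **(F5)** Every language in BQP is decided with exponentially small error by uniform polynomial-size circuits of NOT, Hadamard and Toffoli gates [21].
- **(F6)** A quantum circuit *block-encodes* a matrix if that matrix is the top-left block of its unitary. Block-encodings can be efficiently transposed (for real matrices), multiplied, and combined linearly with coefficients of absolute sum at most one. If a symmetric matrix $B$ has eigenvalues in $[\delta,1]$, then $\mathrm{poly}(1/\delta,\log(1/\eta))$ uses of a block-encoding of $B$ give one of $(\delta/2)B^{-1}$ with error $\eta$ [22].

## 3. Related work

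The closest work is [1]. Earlier, Choi, Amir and Hill [3] lifted inference for pairwise Gaussian potentials.

For discrete models, conditioning on binary relations is #P-hard [4] but becomes tractable for evidence of bounded Boolean rank [5]. Cozman and Mauá [6] study discrete relational Bayesian networks when the model is part of the input. Obermeyer et al. [7] relate tractable elimination to the nesting of plates. Their nesting concerns the logvars of the model, whereas ours concerns the constants in the evidence. We know of no earlier classification of evidence for parameterized GBNs of unbounded arity.

The decomposition in Section 5.1 is the classical one for balanced analysis of variance, which underlies the inversion formula of Searle and Henderson [8] used in [1]. We evaluate it with the algorithm of Yates [9]. Conditioning on nested observations in turn goes back at least to Anderson [10]. We add a restriction formula for boxes and show that a fixed number of restrictions and conditionings stays within $\mathrm{FP}^{\#\mathrm P}$.

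Inverting a succinctly described sparse matrix is BQP-complete for polynomial condition numbers [11] and PSPACE-complete for exponential ones [12]. BQP-hardness is also known for other structured linear problems [15, 16]. In [11, 12], an arbitrary program describes the matrix. A parameterized GBN offers only identity and all-ones couplings and cannot tell constants apart, so our task is to determine which evidence makes up for this. Once equations have been encoded, we use two standard ideas: undirected configuration graphs [14] and the Feynman–Kitaev history of a circuit [13].

## 4. A running example

We take three PRVs from the hospital model of [1]. The effectiveness $\mathit{Eff}(\mathit{Med})$ and the severity $\mathit{Sev}(\mathit{Pat})$ are parents of the intake $\mathit{Int}(\mathit{Med},\mathit{Pat})$. We set all weights and variances to one and both domains to $\{1,2,3\}$.

Suppose one study records $\mathit{Int}$ on the cube $\{1,2\}^2$, and another records $\mathit{Sev}$ on a set $F$ of patients.

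- If $F=\{1,2\}$, the combined evidence is liftable.
- If $F=\{3\}$, the sides are disjoint.
- If $F=\{1\}$, the sides are nested.
- If $F=\{2,3\}$, the sides are not laminar.

Section 5 handles the first three patterns at every arity. The fourth becomes PSPACE-hard as the arity grows. So does the third if a box may mix the two sides, as in $\{1\}\times\{1,2\}$.

## 5. Lifted query answering with layered evidence

### 5.1. The sector form

**Definition 4** *(Aligned family, sector form).* A set $\mathcal B$ of boxes is *aligned* if, for each logvar, any two of its sides are equal or disjoint.

A *sector* $\sigma$ consists of a set $A_\sigma$ of logvars and, for each $L\in A_\sigma$, a set $F^\sigma_L$ of at least two constants. We write $\sigma\preceq\beta$ if $A_\sigma\subseteq\mathbf L_\beta$ and $F_L^\sigma=F_L^\beta$ for all $L\in A_\sigma$.

A positive definite covariance on an aligned family has *sector form* $(G_\sigma)$ if

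$$\operatorname{Cov}(\beta(a),\gamma(b))=\sum_{\sigma\preceq\beta,\gamma}G_\sigma[\beta,\gamma]\prod_{L\in A_\sigma}\Big([a_L=b_L]-\frac1{|F^\sigma_L|}\Big).\tag{3}$$

The matrix $G_\sigma$ is indexed by the boxes $\beta\succeq\sigma$. We consider only sectors with at least one such box.

Put $n_{\sigma\beta}=\prod_{L\in\mathbf L_\beta\setminus A_\sigma}|F^\beta_L|$ and $\widehat G_\sigma[\beta,\gamma]=\sqrt{n_{\sigma\beta}n_{\sigma\gamma}}\,G_\sigma[\beta,\gamma]$.

**Lemma 1.** *An orthogonal change of coordinates within each box turns (3) into a direct sum of copies of the matrices $\widehat G_\sigma$, each occurring at least once. Conditioning on some of the boxes preserves sector form. It replaces each $G_\sigma$ by its Schur complement with respect to the observed boxes.*

**Proof.** For each side of each logvar, choose an orthonormal basis of the functions on that side that contains a constant function. In each box, use the tensor product basis.

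A basis vector $e_{\beta,\sigma,f}$ is specified by a sector $\sigma\preceq\beta$ and a product $f$ of nonconstant basis functions on $A_\sigma$. Its other factors are constant. Viewed as a matrix in $a$ and $b$, the product in (3) equals

$$\sqrt{n_{\sigma\beta}n_{\sigma\gamma}}\sum_f e_{\beta,\sigma,f}\,e_{\gamma,\sigma,f}^\top .$$

Thus (3) is equivalent to having one diagonal block $\widehat G_\sigma$ for each pair $(\sigma,f)$. Observing a box means observing all its new coordinates, so conditioning acts separately on each block. Schur complements commute with the diagonal scaling from $G_\sigma$ to $\widehat G_\sigma$. □

### 5.2. Constructing and restricting the sector form

The *full* boxes, whose sides are entire domains, are aligned. Their sectors can be identified with sets $A$ of logvars.

**Lemma 2.** *The prior has sector form on the full boxes. The matrix $G_A$ is the covariance of an ordinary GBN on the PRVs with $A\subseteq\mathbf L_s$, with weights $\zeta_{us}\tau(\mathbf L_u\setminus\mathbf L_s)$ and node variances $\lambda_s/\tau(\mathbf L_s\setminus A)$.*

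**Proof.** For $f$ as in Lemma 1, put $y_s=\tau(\mathbf L_s\setminus A)^{-1}\sum_a f(a_A)Y_s(a)$. This is the coordinate of $Y_s$ belonging to $(A,f)$, divided by $\sqrt{\tau(\mathbf L_s\setminus A)}$. Apply this functional to (1).

If $A\not\subseteq\mathbf L_u$, the term of parent $u$ is constant in some logvar of $A$ and contributes zero. Otherwise it contributes

$$\zeta_{us}\frac{\tau(\mathbf L_s\setminus\mathbf L_u)\,\tau(\mathbf L_u\setminus A)}{\tau(\mathbf L_s\setminus A)}\,y_u=\zeta_{us}\tau(\mathbf L_u\setminus\mathbf L_s)\,y_u .$$

The transformed noise has the stated variance and is independent across the triples $(s,A,f)$. □

**Example 1.** In the running example, $G_A[\mathit{Int},\mathit{Int}]$ equals $7/9$, $4/3$ and $1$ for $|A|=0,1,2$. Equation (3) gives each intake the variance $\frac79+2\cdot\frac43\cdot\frac23+\frac49=3$.

**Lemma 3.** *Let a covariance have sector form $(G_\sigma)$ on $\mathcal B$. Let $\mathcal B'$ be aligned, with each $\beta\in\mathcal B'$ contained in a box $\bar\beta\in\mathcal B$. Put*

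$$u^\beta_L=\mathbf 1_{F^\beta_L}/|F^\beta_L|-\mathbf 1_{F^{\bar\beta}_L}/|F^{\bar\beta}_L| .$$

*Then the covariance on $\mathcal B'$ has sector form*

$$G'_\rho[\beta,\gamma]=\sum_{\substack{\sigma\preceq\bar\beta,\bar\gamma\\ A_\sigma\supseteq A_\rho}}G_\sigma[\bar\beta,\bar\gamma]\prod_{L\in A_\sigma\setminus A_\rho}\langle u_L^\beta,u_L^\gamma\rangle .\tag{4}$$

**Proof.** Let $\sigma\preceq\bar\beta,\bar\gamma$ and $L\in A_\sigma$. Alignment gives $\langle u_L^\beta,u_L^\gamma\rangle=[F_L^\beta=F_L^\gamma]/|F_L^\beta|-1/|F_L^\sigma|$. Hence, for $a_L\in F_L^\beta$ and $b_L\in F_L^\gamma$,

$$[a_L=b_L]-\frac1{|F_L^\sigma|}=[F_L^\beta=F_L^\gamma]\Big([a_L=b_L]-\frac1{|F_L^\beta|}\Big)+\langle u_L^\beta,u_L^\gamma\rangle .$$

The first summand vanishes when $|F_L^\beta|=1$. Substitute into (3), expand, and let $A_\rho$ be the set of logvars for which the first summand is chosen. □

### 5.3. Layered evidence

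**Definition 5** *(Layering).* A *layering of depth $h$* is a sequence $\mathcal B_1,\dots,\mathcal B_h$ of aligned families, with some boxes marked, such that:

- the marked boxes are exactly the evidence boxes;
- every box of $\mathcal B_{j+1}$ lies in an unmarked box of $\mathcal B_j$;
- $q$ lies in an unmarked box of $\mathcal B_h$.

When a layering is supplied, we count it as part of the input.

**Algorithm 1** (Posterior variance for layered evidence).

1. Construct the prior sector form by Lemma 2.
2. For $j=1,\dots,h$, restrict to $\mathcal B_j$ by Lemma 3 and condition on its marked boxes by Lemma 1.
3. Restrict to the box $\{q\}$ and return the only remaining entry.

After round $j$, the algorithm holds the covariance of the unmarked boxes of $\mathcal B_j$ given the evidence in the first $j$ layers. It therefore returns $v$.

Every liftable query has a layering of depth one. So do both non-liftable queries in [1, Example 11].

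**Lemma 4.** *Instances of $\mathrm{Box}(\mathcal F)$ for pairwise disjoint $\mathcal F$, and of $\mathrm{Cube}(\mathcal F)$ for laminar $\mathcal F$, have polynomial-time computable layerings of depth at most $|\mathcal F|$.*

**Proof.** Define the *level* of $F\in\mathcal F$ as the number of members of $\mathcal F$ containing it. Distinct sets of equal level are disjoint. In both cases, all sides of an evidence box have the same level, which we call the level of the box. A box without logvars gets level one.

The *$j$-hull* of a box replaces its side for $L$ by $F\cap D(L)$ whenever a set $F$ of level $j$ contains that side. Other sides are kept. Let $\mathcal B_j$ consist of the $j$-hulls of $\{q\}$ and of all evidence boxes of level at least $j$. Mark the evidence boxes of level $j$, which are their own hulls.

Each side in $\mathcal B_j$ comes from a set of level $j$ or is a singleton outside all such sets, so $\mathcal B_j$ is aligned. The $j$-hull of $\{q\}$, or of a box of level above $j$, contains its $(j+1)$-hull. It is unmarked because evidence boxes are disjoint and avoid $q$. □

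## 6. Encoding equations with overlapping evidence

Fix two intersecting sets $F_1,F_2$ with $F_1\not\subseteq F_2$. In this section every logvar has domain $F_1\cup F_2$. This domain consists of the *cells*

$$C_0=F_1\cap F_2,\qquad C_1=F_1\setminus F_2,\qquad C_2=F_2\setminus F_1,$$

of sizes $n_0\ge1$, $n_1\ge1$ and $n_2\ge0$. Implicit constants may depend on these sizes.

### 6.1. Table systems

A *table* with logvars $\mathbf L$ is a function $x:\{0,1\}^{\mathbf L}\to\mathbb R$. It represents a function on $F_1^{\mathbf L}$ that is constant on products of cells. Accordingly, we use the norm

$$\|x\|^2=\sum_a x(a)^2\prod_{L\in\mathbf L}n_{a_L}.$$

**Definition 6** *(Table system, energy).* A *table system* has unknown tables, including a scalar $x_0$, and two kinds of equations.

- A *sum* is an equation $\sum_kc_kx_k=0$ with rational coefficients, between tables with the same logvars.
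- A *split* is a pair of equations $x|_{L=0}=y$ and $x|_{L=1}=y'$. Its outputs $y,y'$ are distinct tables and are outputs of no other split.

The *residual* $r$ of an equation is the difference of its two sides. For a rational $V>0$, the *energy* is

$$\mathcal E_V=\min_{x_0=1}\Big(\frac1V\sum_{\text{tables }x}\|x\|^2+\sum_{\text{residuals }r}\|r\|^2\Big).$$

Sums translate directly into edges of a GBN. Splits distinguish between constants, which only the evidence can do.

### 6.2. Encoding with boxes

**Lemma 5.** *From a table system and $V$, one can construct in polynomial time an instance of $\mathrm{Box}(\{F_1,F_2\})$ with $1/v=\Theta(\mathcal E_V)$.*

**Proof.** For every table $x$, create a root PRV $X$ with the same logvars and variance $V$. Let $q$ be the root for $x_0$. All children below have variance one.

For a sum, create the child $\sum_kc_kX_k$ and observe it on the cube with side $F_1$. For a split, create a further root $Z$ with variance $V$ and the logvars of $X$, and three children:

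| Child (before noise) | Logvars | Observed sides |
|---|---|---|
| $O_1=Z$ | those of $X$ | $F_2$ for $L$, otherwise $F_1$ |
| $O_2=X-Y-Z$ | those of $X$ | $F_1$ |
| $O_3=Y'-Y-\frac1{n_1}\sum_LZ$ | those of $Y$ | $F_1$ |

These are edges in the sense of (1). The edge from $Y$ to $O_2$ copies along $L$, and the edge from $Z$ to $O_3$ sums over $D(L)$.

Let $\xi$ be the vector of all ground roots. The observations are $B\xi$ plus independent unit noise, for some matrix $B$. The posterior precision of $\xi$ is $I/V+B^\top B$, and hence

$$\frac1v=\min_{\xi_q=1}\Big(\frac{\|\xi\|^2}{V}+\|B\xi\|^2\Big).\tag{5}$$

The objective is strictly convex. It is invariant under permuting the constants within a cell, separately for each logvar. The minimizer is therefore constant on products of cells. Its entries that occur in no observation are zero.

It follows that we may minimize over one table $x$ for each root $X$ and three tables $z_0,z_1,z_2$ for each root $Z$. Here $z_i$ gives the values of $Z$ when $L$ lies in $C_i$, and $z_2=0$ if $n_2=0$.

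A sum contributes its squared residual norm to $\|B\xi\|^2$. A split contributes

$$n_0\|z_0\|^2+n_2\|z_2\|^2+n_0\|e_0\|^2+n_1\|e_1\|^2+\|e_2\|^2,\tag{6}$$

where

$$e_0=x|_{L=0}-y-z_0,\qquad e_1=x|_{L=1}-y-z_1,\qquad e_2=y'-y-z_1-\frac{n_0z_0+n_2z_2}{n_1}.$$

The two residuals of the split are

$$x|_{L=0}-y=e_0+z_0,\qquad x|_{L=1}-y'=e_1-e_2-\frac{n_0z_0+n_2z_2}{n_1}.$$

Their squared norms are at most a constant times (6). Thus $\mathcal E_V=O(1/v)$.

Conversely, take tables attaining $\mathcal E_V$, and set $z_0=z_2=0$ and $z_1=y'-y$. Then $e_0,e_1$ are the two residuals and $e_2=0$. The root $Z$ adds at most $2n_1(\|y\|^2+\|y'\|^2)/V$ to (5), and each table is an output at most once. Thus $1/v=O(\mathcal E_V)$. □

### 6.3. Encoding with cubes

Let $P_L$ denote averaging over the logvar $L$. A model can apply $P_L$ to a PRV using two further PRVs. The first omits $L$ and has edge weight $1/|D(L)|$. The second restores $L$ and has edge weight one.

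Composing such pieces gives products of operators, and a child with weights $1$ and $-1$ gives differences. We give all these auxiliary PRVs variance one. The output is the desired operator applied to the input, plus noise independent of the input.

**Lemma 6.** *Suppose also that $F_2\not\subseteq F_1$. From a table system and $V$, one can construct in polynomial time an instance of $\mathrm{Cube}(\{F_1,F_2\})$ with $2^{-p}\mathcal E_V\le1/v\le2^p\mathcal E_V$. Here $p$ is polynomial in the size of the system and independent of $V$.*

**Proof.** Only the evidence on the children $O_1$ in Lemma 5 fails to consist of cubes. We make two changes.

First, pass every root through the orthogonal projection $\prod_L(I-P_L)$ before feeding it to its children. The product ranges over all logvars of the root, except that for a root $Z$ it omits the logvar being split. Second, observe each $O_1$ on the cube with side $F_2$.

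The observations are now $B'\Pi\xi$ plus noise, where $\Pi$ is the direct sum of these projections. The noise is independent of $\xi$. Its covariance $\Psi$ does not depend on $V$ and has eigenvalues in $[1,2^{\mathrm{poly}}]$. The posterior precision is $I/V+\Pi B'^\top\Psi^{-1}B'\Pi$. Up to a factor of $2^{\mathrm{poly}}$, therefore, $1/v$ equals

$$\min_{\xi_q=1}\Big(\frac{\|\xi\|^2}V+\|B'\Pi\xi\|^2\Big).\tag{7}$$

As before, the minimizer is constant on products of cells. It also satisfies $\Pi\xi=\xi$, because $\Pi$ fixes the coordinate $q$ and does not increase norms.

Consider the two-dimensional space of functions on $F_1\cup F_2$ that are constant on cells and sum to zero. All three cells are nonempty, so the values on any two cells can be chosen freely and determine the third. Restriction to $F_1$ is thus an isomorphism onto the cellwise constant functions on $F_1$, and the same holds for $F_2$. Tensor products of at most $S$ such maps distort norms by a factor of $2^{O(S)}$.

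Now restrict $\xi$ to $F_1$ in every projected logvar. This is a bijection from the remaining candidates in (7) to the tuples of tables $x,z_0,z_1,z_2$ in Lemma 5. The norm of each root changes by a factor of $2^{O(S)}$. So does the term for each $O_1$, where restriction to $F_1$ replaces restriction to $F_2$ in the projected logvars. All other terms are unchanged. Hence (7) and (5) agree within a factor of $2^{O(S)}$. □

## 7. Complexity analysis

### 7.1. Exact answers

**Theorem 1.** *Given a layering of depth $h$, let $K$ bound both $M$ and the number of boxes in a layer.*

1. *Algorithm 1 computes $v$ with $O(h\,2^SK^2(K+S))$ arithmetic operations.*
2. *For $h=1$, and in particular for liftable queries, $v$ is computable as a fraction with $2^S\mathrm{poly}(\ell)$ bit operations.*
3. *There are liftable queries of length $\mathrm{poly}(S)$, with domains of size two, for which every fraction equal to $v$ has $\Omega(2^S)$ bits.*

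**Proof.** Each box belongs to at most $2^S$ sectors. If $K_\sigma$ is the order of $G_\sigma$, then $\sum_\sigma K_\sigma^3\le2^SK^3$. This bounds the matrix operations for the prior and for each conditioning step. The parameters in Lemma 2 take $O(SK^22^S)$ operations.

For a fixed pair of boxes, (4) has the form $g'(A)=\sum_{A'\supseteq A}g(A')\prod_{L\in A'\setminus A}t_L$ on at most $S$ logvars. Process the logvars in turn, and update $g(A)\leftarrow g(A)+t_Lg(A\cup\{L\})$ for all $A\not\ni L$. This takes $O(S2^S)$ operations and proves the first claim.

For $h=1$, the prior entries and the entries after the first restriction have a common denominator of polynomial length, and their magnitudes are at most $2^{\mathrm{poly}(\ell)}$. By Cramer's rule, each entry of a Schur complement then has polynomial length. The last step adds at most $2^S$ fractions of polynomial length. A balanced addition tree with fast integer multiplication proves the second claim.

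For the third claim, take a root $X$ with variance one and binary logvars $L_1,\dots,L_S$. For each $i$, add a fully observed child that omits $L_i$, with edge weight one and variance $2^{2-i}$. Query $X$, and let $q$ be one of its groundings. The posterior precision of $X$ is

$$I+\sum_{i=1}^S2^{i-1}P_{L_i}.$$

Its eigenvalues are $1,2,\dots,2^S$, and it has an orthonormal eigenbasis with entries $\pm2^{-S/2}$. Therefore

$$v=2^{-S}\sum_{j=1}^{2^S}\frac1j .$$

Each prime in $(2^{S-1},2^S]$ divides exactly one of the integers $j$, so it divides the reduced denominator of $v$. By the prime number theorem, the product of these primes has $\Omega(2^S)$ bits. □

### 7.2. Complexity for layered evidence

Algorithm 1 alternates exponentially long sums with matrix inversions. A direct simulation would use one level of counting for each sum. Positivity allows us to collapse these levels into one.

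Let $\mathcal W$ be the smallest class of nonnegative rational-valued functions on strings that contains the polynomial-time computable ones and is closed under:

- polynomial-time substitution of arguments;
- sums over all strings of a polynomial length;
- products of polynomially many values;
- reciprocals, with the convention $1/0=0$.

**Lemma 7.** *Every $f\in\mathcal W$ can be approximated within a factor of $1+1/k$ in $\mathrm{FP}^{\mathrm{PH}}$ and evaluated with error $2^{-b}$ in $\mathrm{FP}^{\#\mathrm P}$.*

**Proof.** We use induction on the fixed expression defining $f$. Every operation preserves the property that nonzero values lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

Relative approximations pass directly through substitutions, products and reciprocals. For a sum, approximate each summand with an oracle $\mathcal O\in\mathrm{PH}$, scale by a common factor $2^{\mathrm{poly}}$, and round to an integer. The sum of these nonnegative integers is in $\#\mathrm P^{\mathcal O}$, so (F1) applies.

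For evaluation, we show that there are an oracle $\mathcal O\in\mathrm{PH}$, a function $g\in\mathrm{GapP}^{\mathcal O}$ and a polynomial $r$ with

$$\big|f(x)-2^{-r(|x|+b)}g(x,1^b)\big|\le2^{-b}.\tag{8}$$

This holds for polynomial-time functions. By (F2), it is preserved by substitutions, sums and products, after increasing the precision of the operands by polynomially many bits.

For a reciprocal, use the first part to compute a dyadic rational $c(x)$ in $\mathrm{FP}^{\mathrm{PH}}$ with $|1-cf|\le1/2$ when $f\ne0$, and $c=0$ when $f=0$. Then

$$\frac1f=\sum_{i\ge0}c\,(1-cf)^i .$$

Since $c\le2^{\mathrm{poly}}$, polynomially many terms give error at most $2^{-b-1}$. Replacing $f$ by its approximation (8), with polynomially many more bits, adds error at most $2^{-b-1}$. By (F2), the result has the form (8).

Finally, (F3) evaluates $g$ with a #P oracle. □

**Lemma 8.** *For fixed $h$, the variance $v$ belongs to $\mathcal W$ as a function of the instance and a layering of depth $h$.*

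**Proof.** We show that throughout Algorithm 1,

$$G_\sigma=\sum_j\omega_j\,w_jw_j^\top .\tag{9}$$

Here $j$ ranges over strings of polynomial length. As functions of the input, $\sigma$ and $j$, the weight $\omega_j$ belongs to $\mathcal W$ and the rational vector $w_j$ is computable in polynomial time. Invalid indices get weight zero.

For the prior, use one term for each node of the GBN in Lemma 2. Its weight is the node variance, and its vector lists the total path weights from that node.

For a restriction, expand the inner products in (4). The new indices are triples $(\sigma,j,c)$, where $A_\sigma\supseteq A_\rho$ and $c\in\prod_{L\in A_\sigma\setminus A_\rho}F^\sigma_L$. The weight is unchanged. The new vector has entry

$$w_j[\bar\beta]\prod_{L\in A_\sigma\setminus A_\rho}u_L^\beta(c_L)$$

at $\beta$ if $\sigma\preceq\bar\beta$, and zero otherwise.

For conditioning, let $E$ be the list of marked boxes in the sector, and let $W$ have columns $w_j$. The $(\beta,\gamma)$ entry of the Schur complement is $\det G_\sigma[E\beta,E\gamma]/\det G_\sigma[E,E]$, where $E\beta$ is $E$ followed by $\beta$. By the Cauchy–Binet formula, this equals

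$$\frac{\sum_{|J|=|E|+1}\big(\prod_{j\in J}\omega_j\big)\det W[E\beta,J]\,\det W[E\gamma,J]}{\sum_{|J|=|E|}\big(\prod_{j\in J}\omega_j\big)\det W[E,J]^2}.$$

The denominator is in $\mathcal W$, and each minor is computable in polynomial time. The expression therefore has the form (9), indexed by the sets $J$ in the numerator.

There are only $2h+1$ such steps. At the end, (9) is a $1\times1$ matrix equal to $v$. □

**Lemma 9.** *For fixed $h$, well-conditioned approximation with a layering of depth $h$ takes randomized polynomial time.*

**Proof.** Principal submatrices and Schur complements keep their eigenvalues in $[1/\kappa,\kappa]$. By Lemma 1, so does every $\widehat G_\sigma$ in Algorithm 1.

We show by induction over the steps that any entry of any $\widehat G_\sigma$ can be estimated with additive error $\delta$ and failure probability $\eta$ in time $\mathrm{poly}(\ell,\kappa,1/\delta,\log(1/\eta))$. Prior entries can be computed directly. For conditioning, estimate all entries of the matrix. Near matrices with this spectrum, the Schur complement has a Lipschitz constant polynomial in $\kappa$ and the order of the matrix.

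For restriction, put $p_L^\beta=|F_L^\beta|/|F_L^{\bar\beta}|$ and rewrite (4) in terms of the normalized matrices. The coefficient of $\widehat G_\sigma[\bar\beta,\bar\gamma]$ in $\widehat G'_\rho[\beta,\gamma]$ is

$$\prod_{L\in A_\sigma\setminus A_\rho}t_L\prod_{L\in\mathbf L_\beta\setminus A_\sigma}\sqrt{p_L^\beta}\prod_{L\in\mathbf L_\gamma\setminus A_\sigma}\sqrt{p_L^\gamma},\qquad t_L=\sqrt{|F_L^\beta||F_L^\gamma|}\,\langle u_L^\beta,u_L^\gamma\rangle .$$

We have $|F_L^\beta|\,\|u_L^\beta\|^2=1-p_L^\beta$. Consider a logvar that may be either included in or omitted from $A_\sigma$. By two applications of Cauchy–Schwarz, its two choices have total absolute weight

$$|t_L|+\sqrt{p_L^\beta p_L^\gamma}\le\sqrt{(1-p_L^\beta)(1-p_L^\gamma)}+\sqrt{p_L^\beta p_L^\gamma}\le1 .$$

The absolute coefficients thus sum to at most one. We can sample $\sigma$ in proportion to them by independent choices for the logvars, computing square roots and probabilities to polynomially many bits.

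Entries are bounded by $\kappa$. By Hoeffding's inequality, $O(\kappa^2\delta^{-2}\log(2/\eta))$ signed samples suffice, each estimated recursively. The recursion has constant depth. Since $v\ge1/\kappa$, an additive estimate gives the required relative one. □

**Lemma 10.** *Even without evidence and with domains of size two, evaluation is #P-hard and approximation is NP-hard.*

**Proof.** Let $\varphi$ be a CNF formula with $S$ variables and $\#\varphi$ satisfying assignments. Use one binary logvar for each variable. The operators $P_L$ have a common orthonormal eigenbasis $(\chi_A)$ with entries $\pm2^{-S/2}$, where $P_L\chi_A=[L\notin A]\chi_A$. Read $A$ as the set of true variables. Then

$$\Pi_\varphi=\prod_{\text{clauses }C}\Big(I-\prod_{L\in C}P_L\prod_{\neg L\in C}(I-P_L)\Big)$$

projects onto the span of those $\chi_A$ for which $A$ satisfies $\varphi$.

Apply $\Pi_\varphi$ to a root of variance $V$, using the auxiliary PRVs of Section 6.3. Let $q$ be a grounding of the output. Then $v=V2^{-S}\#\varphi+c$, where $c$ is independent of $V$ and $0<c\le2^p$ for a polynomial $p$. With $V=2^{S+p+4}$,

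$$\#\varphi<v/2^{p+4}\le\#\varphi+1/16 .$$

Evaluation yields $\#\varphi$, and a factor-two approximation decides satisfiability. □

### 7.3. Complexity for overlapping evidence

**Lemma 11.** *Let $F_1,F_2$ be distinct and intersecting. Approximation is PSPACE-hard on $\mathrm{Box}(\{F_1,F_2\})$. If neither set contains the other, it is also PSPACE-hard on $\mathrm{Cube}(\{F_1,F_2\})$.*

**Proof.** Name the sets so that $F_1\not\subseteq F_2$. Take a deterministic one-tape polynomial-space machine that moves its head at every step and has a unique accepting configuration. Encode each tape cell, including the state if the head is there, by a constant number of bits. Configurations become strings in $\{0,1\}^n$.

The transitions give polynomially many rules $\alpha\to\alpha'$, where $\alpha$ and $\alpha'$ assign the bits of two adjacent cells and each contains one head. Join two strings by an undirected edge if a rule turns one into the other.

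A neighbor of a valid configuration is valid. Every configuration has at most one successor, and the accepting one has none. The set of configurations leading to acceptance is therefore closed under taking neighbors. So the machine accepts exactly when its start and accepting configurations are connected.

Take a table $x$ with $n$ logvars. For each partial or full assignment $\alpha$ that we need, use a chain of at most $n$ splits to obtain a table $x_\alpha$ for the slice $x|_\alpha$. Add the sums

$$x_\alpha-x_{\alpha'}=0\ \text{ for each rule},\qquad x_{\mathrm{start}}-x_0=0,\qquad x_{\mathrm{accept}}=0 .$$

If the machine rejects, let $x$ be the indicator of the component of the start configuration, and let the other tables be its slices. All residuals vanish, so $\mathcal E_V\le2^{\mathrm{poly}}/V$.

If the machine accepts, telescope $x$ along a simple path from start to acceptance. For any choice of tables, this writes $x_0=1$ as a signed sum of at most $N=(2^n+1)(2n+1)$ residual entries. One of them has magnitude at least $1/N$, so $\mathcal E_V\ge N^{-2}$.

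A sufficiently large $V=2^{\mathrm{poly}}$ separates the two cases by more than a factor of four, even after the losses in Lemma 5 or Lemma 6. □

**Lemma 12.** *If $F_1,F_2$ are distinct and intersect, well-conditioned approximation is BQP-hard on $\mathrm{Box}(\{F_1,F_2\})$.*

**Proof.** Again assume $F_1\not\subseteq F_2$. By (F5), consider a computation of $m$ steps that starts with no qubits. Each step adds a qubit in state $|0\rangle$ or applies a NOT, Hadamard or Toffoli gate. We may assume that $m$ is large and that the acceptance probability $\pi$ is either at least $1/2$ or at most $m^{-2}$.

Use one logvar per qubit. The map $x\mapsto\big(x(a)\prod_L\sqrt{n_{a_L}}\big)_a$ identifies tables isometrically with real state vectors. Step $t$ becomes an isometry $U_t$ between spaces of tables. It is given by a matrix of constant size with bounded entries, acting on at most three logvars. Round this matrix to a rational one, obtaining $\widetilde U_t$ with $\|\widetilde U_t-U_t\|\le m^{-2}$. Products of consecutive $\widetilde U_t$ have norm $O(1)$, and

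$$\|\widetilde U_m\cdots\widetilde U_1-U_m\cdots U_1\|\le(1+m^{-2})^m-1\le2/m .\tag{10}$$

Introduce tables $x_1,\dots,x_m$ and require $x_t=\widetilde U_tx_{t-1}$. To express this, split both tables along the logvars involved and use one sum for each slice of $x_t$. Finally, split $x_m$ along the output qubit and require its accepting slice to be zero. The system has $O(m)$ tables and equations. Set $V=m^3$.

Suppose $\pi\le m^{-2}$. Propagate $x_0=1$ exactly. All tables have norm $O(1)$. Only the last residual can be nonzero, and by (10) its norm is at most $3/m$. Thus $\mathcal E_V=O(m^{-2})$.

Suppose $\pi\ge1/2$. Take any tables with $x_0=1$, and let $R$ be the sum of the squared residual norms. Each $\|x_t-\widetilde U_tx_{t-1}\|$ is at most a constant times the norm of the residuals of step $t$. By Cauchy–Schwarz,

$$\|x_m-\widetilde U_m\cdots\widetilde U_1x_0\|=O(\sqrt{mR}).$$

The accepting part of $x_m$ has norm $O(\sqrt R)$. With (10), this gives $\sqrt\pi\le2/m+O(\sqrt{mR})$. Hence $\mathcal E_V=\Omega(1/m)$.

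Lemma 5 now gives $v=\Omega(m^2)$ in the first case and $v=O(m)$ in the second.

It remains to check the promise. In the network of Lemma 5, every edge leaves a root, so $T^2=0$. There are $O(m)$ edges between PRVs. Each has bounded weight and joins PRVs differing in at most one logvar, so $\|T\|=O(m)$. By (2), the eigenvalues of $\Sigma$ lie between $\Omega(m^{-2})$ and $O(m^5)$. □

**Lemma 13.** *For arbitrary evidence boxes, evaluation and approximation take polynomial space. Well-conditioned approximation takes bounded-error quantum polynomial time.*

**Proof.** Let $\Pi$ be the coordinate projection onto the unobserved ground randvars, and put

$$H=\Pi\Sigma^{-1}\Pi+(I-\Pi).$$

Then $v=(H^{-1})_{qq}$. The matrices $T$, $\Lambda$ and $\Pi$ have exponential order and entries computable in polynomial time. Thus (F4) gives evaluation in polynomial space. Approximation follows because $v\ge2^{-\mathrm{poly}(\ell)}$.

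For the quantum algorithm, write $\Sigma^{-1}=R^\top R$ with $R=\Lambda^{-1/2}(I-T)$. The promise gives $\|R\|\le\sqrt\kappa$. For each pair of PRVs, the corresponding block of $R$ is a scalar times a tensor product of identities, uniform unit columns and uniform unit rows.

This tensor product has norm one, so the scalar has magnitude at most $\sqrt\kappa$. The tensor product can be block-encoded with exponentially small error, by preparing uniform states for the columns and undoing their preparation for the rows. By (F6), we obtain a block-encoding of $R/(M^2\sqrt\kappa)$.

Membership in the evidence is decidable in polynomial time, so $\Pi$ also has a block-encoding. We can therefore block-encode $H/\alpha$ for some $\alpha=\mathrm{poly}(M,\kappa)$. The eigenvalues of $H$ lie in $[1/\kappa,\kappa]$, so (F6) gives a block-encoding of $H^{-1}/(2\kappa)$. Repeated Hadamard tests estimate its $(q,q)$ entry to any inverse polynomial error. This suffices because $v\ge1/\kappa$. □

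### 7.4. The dichotomies

In both theorems, the model, its arity and its domains are part of the input.

**Theorem 2** *(Boxes).* *Fix a family $\mathcal F$ as in Definition 3 and consider $\mathrm{Box}(\mathcal F)$.*

1. *If the sets in $\mathcal F$ are pairwise disjoint, then evaluation is #P-hard and in $\mathrm{FP}^{\#\mathrm P}$, approximation is NP-hard and in $\mathrm{FP}^{\mathrm{PH}}$, and well-conditioned approximation takes randomized polynomial time.*
2. *Otherwise, evaluation and approximation are PSPACE-complete, and well-conditioned approximation is BQP-complete.*

**Theorem 3** *(Cubes).* *Fix a family $\mathcal F$ as in Definition 3 and consider $\mathrm{Cube}(\mathcal F)$.*

1. *If $\mathcal F$ is laminar, all conclusions of Theorem 2(1) hold.*
2. *Otherwise, evaluation and approximation are PSPACE-complete. Hardness holds when the evidence is the union of two sets, each of which forms a liftable query with $q$.*

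**Proof of Theorems 2 and 3.** In the first cases, Lemma 4 gives layerings of constant depth. Lemmas 7–9 give the upper bounds, and Lemma 10 gives the lower bounds.

In the second cases, choose two sets of $\mathcal F$ that violate the condition. Lemmas 11–13 give the claims. Evaluation is at least as hard as approximation because $v\ge2^{-\mathrm{poly}(\ell)}$.

In Lemma 6, each observed PRV has one cube, with side $F_1$ or $F_2$, and $q$ has no logvars. Grouping the cubes by side gives the two liftable evidence sets. □

**Example 2.** Boxes with sides $\{1\}$ and $\{1,2\}$ give PSPACE- and BQP-hardness on a domain of two constants. Cubes with sides $\{1,2\}$ and $\{2,3\}$, as in the two studies of Section 4, give PSPACE-hardness on three constants.

The hardness results of Section 7.3 also apply to posterior means. Add a child of $q$ with weight one and variance $\theta$. Observe the value one there and zero in all other evidence. The posterior mean of $q$ is then $v/(v+\theta)$. The gaps in Lemmas 11 and 12 can be made larger than any constant. With $\theta$ near the geometric middle of the gap, estimating this mean within $1/3$ decides the instance.

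## 8. Conclusion and future work

For posterior variances and a fixed family of sides, the liftability condition of [1] can be relaxed to disjoint boxes or laminar cubes without changing the complexity classes in Table 1. At unbounded arity, these relaxations are maximal. Extending the $\mathrm{FP}^{\mathrm{PH}}$ approximation to any other family would imply $\mathrm{PH}=\mathrm{PSPACE}$. Extending the randomized algorithm to any other box family would imply $\mathrm{BPP}=\mathrm{BQP}$.

Three questions remain open. First, Lemma 6 loses an exponential factor, so it does not settle well-conditioned approximation for non-laminar cubes. Second, our reductions use the domain $F_1\cup F_2$. The classification may differ if every domain must contain constants that no evidence mentions. Third, Lemmas 8 and 9 need constant depth, and we have not classified layerings whose depth grows with the input.
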